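\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Px}{\mathbb P}
\newcommand{\X}{\boldsymbol X}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\V}{\mathcal V}
\newcommand{\tv}{d_{\mathrm{TV}}}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\adj}{adj}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[The Critical Hurst Parameter]{The Critical Hurst Parameter for Ordinal Pattern Frequencies}
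\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much the frequencies of the ordinal patterns of a fixed order $h$ reveal about the Hurst parameter $H>1/2$ of a fractional Brownian motion. For every $h\ge2$ there is a critical value $H_h^*<1$. Below it, apart from a discrete set of parameters, a function of the frequencies estimates $H$ with rate $\sqrt n$ and a normal limit. Above it, no function of the frequencies attains this rate on a set of positive measure. We prove that $H_2^*=3/4$, $H_3^*=23/24$ and $1-H_h^*=\exp(-\Theta(h\log h))$. For $h=2$ and $h=3$ we find the optimal rate in the whole range, with Hermite limits of order $2$ and $12$. For every $h$ we find the exact distance at which two Hurst parameters become distinguishable in total variation.
\end{abstract}
\maketitle

\section{Introduction}\noindent
Ordinal patterns record the order of consecutive observations and forget their size. Since \citet{BP}, the usual first step of an ordinal analysis has been to fix a pattern length and to count how often each pattern occurs. Permutation entropy, the complexity-entropy plane (\citet{Rosso}) and the turning rate are all functions of the resulting frequency vector. The standard test case for such methods is fractional Brownian motion, for which \citet{BS} computed the probabilities of the patterns of length three and four. This paper asks how accurately its Hurst parameter $H$ can be recovered from pattern frequencies.

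If the observations themselves are available, $H$ can be estimated with rate $\sqrt n$ however strong the dependence is (\citet{Dahlhaus}). Quadratic variations lose this rate at $H=3/4$, but one further differencing restores it for all $H$ (\citet{IL}, \citet{Coeurjolly}). Differencing is not an ordinal operation, however. For ordinal data, \citet{SK} proved that the zero-crossing estimator is asymptotically normal if $H<3/4$. Our starting point is the work of \citet{Betken}, who showed that for $H>3/4$ its rate drops to $n^{2-2H}$ and its limit is a Rosenblatt distribution. Related limit theorems have since been obtained for ordinal pattern dependence (\citet{NS}) and for linear processes (\citet{BMS}). These results describe particular statistics. They leave open whether the loss at $3/4$ is a defect of the estimator or of the patterns, and whether longer patterns repair it. We know of no earlier lower bound that addresses this question.

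Let $\hat q_n$ be the vector of relative frequencies of the patterns of order $h$, that is, of length $h+1$. We show that there is an even integer $K_h$ such that the rate $\sqrt n$ is attainable from $\hat q_n$ below
\[
H_h^*:=1-\frac1{2K_h}
\]
and unattainable above it. The lower bound applies to every function of $\hat q_n$. Thus longer patterns move the barrier, but no fixed length removes it. For the two smallest orders the answer is as follows.
\begin{center}
\begin{tabular}{cccc}
pattern length & $K_h$ & $H_h^*$ & optimal rate above $H_h^*$\\ \hline
$3$ & $2$ & $3/4$ & $n^{2(1-H)}$\\
$4$ & $12$ & $23/24$ & $n^{12(1-H)}$
\end{tabular}
\end{center}
In particular, the rate found by \citet{Betken} is optimal for the patterns they use. In general, $\log K_h$ is of order $h\log h$.

The explanation is that long memory acts on $\hat q_n$ like a random linear trend. The $k$-th Taylor coefficient of the pattern probabilities, as functions of the slope, marks a direction in which $\hat q_n$ fluctuates on the scale $n^{-k(1-H)}$. This is a version of the expansions of \citet{HH}; see also \citet{BT} on the effect of shifts on the Hermite rank. Our first main step is to show that a combination of patterns which is blind to trends is also blind to $H$. The second is to show that the trend directions hide a change of $H$ in total variation, although $\hat q_n$ lives on a lattice and fluctuates on many scales at once.

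Section 2 collects the Gaussian tools. In Section 3 we introduce the numbers $K_h$ and state their values. Section 4 contains the estimator and the lower bounds. The remaining proofs are in Section 5, except for the calculation of $K_3$, which is in the Appendix.

\section{Mathematical Framework}\noindent
Let $(\xi_t)$ be a fractional Brownian motion with $H\in(1/2,1)$. Its increments $X_t:=\xi_t-\xi_{t-1}$ have the autocovariances
\begin{equation}\label{eq:r}
\begin{split}
r_H(k)&=\tfrac12\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big)\\
&=H(2H-1)\int_0^1\!\!\int_0^1|k+x-y|^{2H-2}\,dx\,dy .
\end{split}
\end{equation}
Locally uniformly in $H$, we have $r_H(k)=O(k^{2H-2})$ and $r_H(k+1)-r_H(k)=O(k^{2H-3})$. To compare different parameters, we drive the harmonizable representations $\xi_t^H=C_H\int(e^{it\lambda}-1)|\lambda|^{-H-1/2}\,dW(\lambda)$ by the same noise. Then
\begin{equation}\label{eq:coupling}
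\Ex X_0^HX_k^{H'}=C_HC_{H'}C_{\bar H}^{-2}\,r_{\bar H}(k),\qquad \bar H=(H+H')/2 .
\end{equation}
Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, let $\He_k$ be the monic Hermite polynomials, and put
\[
Z_{k,n}:=n^{k(1-H)-1}\sum_{i=1}^n\He_k(X_i),\qquad k\ge0 .
\]
We use the following known facts.
\begin{enumerate}
\item[(G1)] If $0<k(2-2H)<1$, then $\Ex Z_{k,n}^2$ has a finite positive limit, and $Z_{k,n}$ converges in distribution to a Hermite variable $Z_{k,\infty}$ of order $k$ (\citet{DM}, \citet{Taqqu}).
\item[(G2)] Let $U,V$ be jointly Gaussian vectors with largest canonical correlation $\varrho$. If $f(U)$ has no component in the Wiener chaoses of order $\le L$, then $|\Ex f(U)g(V)|\le\varrho^{L+1}\|f(U)\|_2\|g(V)\|_2$ (Gebelein's inequality; cf.\ \citet{Arcones}, Lemma 1).
\item[(G3)] If $f(X_1,\dots,X_h)$ lies in the $k$-th chaos and $k(2-2H)>1$, then $n^{-1/2}\sum_{i\le n}f(X_i,\dots,X_{i+h-1})$ is asymptotically normal (\citet{Arcones}, Theorem 4).
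\item[(G4)] A sequence in a fixed chaos with convergent variances is asymptotically normal if the nontrivial contractions of its kernels tend to zero. Asymptotically normal sequences in finitely many different chaoses are jointly asymptotically normal (\citet{NP}, Theorems 5.2.7 and 6.2.3).
\item[(G5)] Let $Q$ be a polynomial of degree at most $d$ in a standard Gaussian vector. Every Gaussian Sobolev norm of $Q$ is at most a constant times $\|Q\|_2$ (hypercontractivity), and $\Px(|Q|\le\eta\|Q\|_2)\le Cd\,\eta^{1/d}$ if $Q\ne0$ (\citet{CW}). The constants do not depend on the dimension.
\end{enumerate}
A dot denotes the derivative with respect to $H$. A set of parameters is called discrete if it has no accumulation point in $(1/2,1)$.

\section{Ordinal Patterns}\noindent
In this section we expand the pattern frequencies and define the integers that govern their statistical behaviour. Proofs are deferred to Section 5. Throughout, $h\ge2$.

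\begin{definition}
Let $S_h$ be the set of permutations of $\{0,\dots,h\}$. The \emph{ordinal pattern} of distinct numbers $y_0,\dots,y_h$ is the $\pi\in S_h$ with $y_{\pi_0}>\dots>y_{\pi_h}$. For $x\in\R^h$, let $\iota(x)\in\R^{S_h}$ be the unit vector that indicates the pattern of $(0,x_1,x_1+x_2,\dots,x_1+\dots+x_h)$. With $\X_i:=(X_i,\dots,X_{i+h-1})$, the pattern counts and frequencies are
\[
N_n:=\sum_{i=1}^n\iota(\X_i),\qquad \hat q_n:=N_n/n .
\]
\end{definition}

\subsection{Expansion of $\hat q_n$}
Let $\Sigma$ be positive definite, $\X\sim\mathcal N(0,\Sigma)$ and $\one=(1,\dots,1)^\top$. The pattern probabilities under a linear trend of slope $t$ are
\[
p(\Sigma,t):=\Ex\,\iota(\X+t\one)=\sum_{k\ge0}c_k(\Sigma)\,t^k .
\]
This function is analytic in $\Sigma$ and entire in $t$. If $\Sigma$ is the covariance matrix $\Sigma_H$ of $\X_1$, we write $p(H,t)$ and $c_k(H)$. Thus $c_0(H)=\Ex\hat q_n$.

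\begin{proposition}\label{prop:expansion}
Fix an integer $m$ with $(m+1)(2-2H)>1$ and define $R_n=R_n^H$ by
\begin{equation}\label{eq:expansion}
\hat q_n=\sum_{k=0}^mn^{-k(1-H)}Z_{k,n}\,c_k(H)+n^{-1/2}R_n .
\end{equation}
\begin{enumerate}
\item[(a)] $R_n$ is bounded in $L^2$. Its projection on the chaoses of order $>L$ tends to zero in $L^2$ as $L\to\infty$, uniformly in $n$.
\item[(b)] $R_n$ converges in distribution to a centered normal vector.
\item[(c)] $\sup_n\|R_n^{H'}-R_n^H\|_2\to0$ as $H'\to H$.
\end{enumerate}
\end{proposition}

If there were a vector $w$ orthogonal to all of $c_1,c_2,\dots$ but not to $\dot c_0$, then $w\cdot\hat q_n$ would detect changes of $H$ with rate $\sqrt n$, whatever the strength of the dependence. The next theorem rules this out for every order.

\begin{theorem}\label{th:rigid}
For all $H$ outside a discrete set, the following holds. If $w\in\R^{S_h}$ and $w\cdot p(H,t)$ does not depend on $t$, then $w\cdot\dot p(H,t)=0$ for all $t$.
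\end{theorem}

\subsection{The critical parameter}
Regard the $c_k$ as vectors over the field of quotients of real-analytic functions of $H\in(1/2,1)$. Let $\V_j$ be the span of $c_1,\dots,c_j$ over this field, with $\V_0=\{0\}$. The set $J:=\{j\ge1:\V_j\ne\V_{j-1}\}$ is finite. By Theorem \ref{th:rigid}, each $\dot c_k(H)$ is a combination of the $c_j(H)$, $j\in J$, for all $H$ outside a discrete set. By Cramer's rule,
\[
\kappa_k:=\min\{j\ge0:\dot c_k\in\V_j\}
\]
is therefore finite, and there are unique coefficients $B_{kj}$ with
\begin{equation}\label{eq:ode}
\dot c_k=\sum_{j\in J,\ j\le\kappa_k}B_{kj}\,c_j,\qquad k\ge0 .
\end{equation}

\begin{definition}
Put $K_h:=\kappa_0$ and $H_h^*:=1-1/(2K_h)$. A parameter $H$ is \emph{regular} if the vectors $c_j(H)$, $j\in J$, are linearly independent, $B_{k,\kappa_k}(H)\ne0$ for the finitely many $k$ with $\kappa_k>k$, and $1/(2-2H)$ is not an integer.
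\end{definition}

All parameters outside a discrete set are regular. Near a regular $H$ the $B_{kj}$ are analytic, and $c_1(H),\dots,c_k(H)$ have the same span as the $c_j(H)$ with $j\in J$, $j\le k$. The coordinates of $c_0$ sum to one and those of the other $c_k$ to zero. Hence, for regular $H$, the set $\{0\}\cup J$ consists of the orders of vanishing at $t=0$ of the nonzero functions in $W_h(\Sigma_H)$, where
\[
W_h(\Sigma):=\{w\cdot p(\Sigma,\cdot):w\in\R^{S_h}\}.
\]
The probability of a turning point is $\tau(H)=1-\frac2\pi\arcsin2^{H-1}$, so $\dot c_0$ never vanishes. The map $x\mapsto-x$ induces a permutation $\mathcal S$ of the patterns with $\mathcal Sc_k=(-1)^kc_k$. Applying it to \eqref{eq:ode} shows that $K_h$ is a positive even integer. It is nondecreasing in $h$, since $p$ for order $h$ is a fixed linear image of $p$ for order $h+1$.

\begin{theorem}\label{th:values}
\begin{enumerate}
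\item[(a)] $K_2=2$ and $K_3=12$. In both cases $\kappa_k\le k+K_h$ for all $k$.
\item[(b)] $K_h\le\max J\le((h+1)!)^2$, and $K_{20\mu+3}>\mu!/2$ for every integer $\mu\ge2$. In particular, $1-H_h^*=\exp(-\Theta(h\log h))$.
\end{enumerate}
\end{theorem}

\begin{example}[The case $h=2$]\label{ex:two}
Write $s_{ij}(x):=\sgn(x_{i+1}+\dots+x_j)$. The variables $X_1,X_2$ are exchangeable, and $(s_{01}+s_{12})s_{02}=1+s_{01}s_{12}$. Hence $W_2(\Sigma_H)$ is spanned by
\[
1,\qquad 2\Phi(t)-1,\qquad 2\Phi(2^{1-H}t)-1,\qquad \Ex\sgn(X_1+t)\sgn(X_2+t).
\]
The two odd functions yield the orders $1$ and $3$. The last function is even, and its second derivative at zero is $\frac4\pi\big(\frac{1-r_H(1)}{1+r_H(1)}\big)^{1/2}\ne0$. So $J=\{1,2,3\}$, which proves Theorem \ref{th:values}(a) for $h=2$.
\end{example}

\section{Estimation of the Hurst parameter}\noindent
The zero-crossing estimator equates $\tau(H)$ with the frequency of turning points. It is a consistent function of $\hat q_n$, and we use it as a pilot. For regular $\vartheta$, project $\dot c_0(\vartheta)$ on the orthogonal complement of $c_1(\vartheta),\dots,c_{K_h-1}(\vartheta)$. The projection is nonzero. Let $w(\vartheta)$ be its multiple with $w(\vartheta)\cdot\dot c_0(\vartheta)=1$. We define $\hat H_n$ as the regular solution $\vartheta$ of
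\begin{equation}\label{eq:estimator}
w(\vartheta)\cdot\big(\hat q_n-c_0(\vartheta)\big)=0
\end{equation}
that is closest to the pilot. If there is no unique closest solution, we keep the pilot.

\begin{theorem}\label{th:upper}
Let $H$ be regular. If $H<H_h^*$, then
\[
\sqrt n\,(\hat H_n-H)\xrightarrow{\mathcal D}\mathcal N(0,\sigma_h^2(H))
\]
with $\sigma_h^2(H)>0$. If $H>H_h^*$, then
\[
n^{K_h(1-H)}(\hat H_n-H)\xrightarrow{\mathcal D}Z_{K_h,\infty}/B_{0,K_h}(H).
\]
\end{theorem}

For $h=2$ the estimator is the zero-crossing estimator, and the two regimes are those of \citet{SK} and \citet{Betken}. For $h=3$ the limit is normal up to $23/24$ and a Hermite variable of order $12$ beyond.

The lower bounds cannot be read off from $\dot c_0$ alone. The directions $c_k(H)$ also move with $H$, so the fluctuations of $\hat q_n$ carry information of their own. To account for this, put
\[
\beta_k(H):=\min\{k(1-H),\tfrac12\},\qquad
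\gamma_h(H):=\max_{k\ge0}\big(\beta_{\kappa_k}(H)-\beta_k(H)\big).
\]
The term $k=0$ is the exponent in Theorem \ref{th:upper}, and all other terms are at most $H-1/2$. Hence
\begin{equation}\label{eq:gamma}
\beta_{K_h}(H)\le\gamma_h(H)\le\max\{\beta_{K_h}(H),\,H-\tfrac12\}.
\end{equation}
In particular, $\gamma_h(H)<1/2$ if and only if $H>H_h^*$. Let $\mathcal L_n(H)$ denote the distribution of $\hat q_n$. The following is our main result.

\begin{theorem}\label{th:tv}
Let $H$ be regular and $\delta_n\to0$. Then
\[
\tv\big(\mathcal L_n(H),\mathcal L_n(H+\delta_n)\big)\longrightarrow
\begin{cases}
0&\text{if }n^{\gamma_h(H)}|\delta_n|\to0,\\
1&\text{if }n^{\gamma_h(H)}|\delta_n|\to\infty.
\end{cases}
\]
\end{theorem}

This gives a lower bound that assumes neither smoothness nor uniformity of the estimator.

\begin{corollary}\label{cor:lower}
Let $\tilde H_n$ be any sequence of functions of $\hat q_n$. The set of $H$ for which $n^{\gamma_h(H)}(\tilde H_n-H)\to0$ in probability has Lebesgue measure zero. In particular:
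\begin{enumerate}
\item[(a)] For almost every $H>H_h^*$, the sequence $\sqrt n(\tilde H_n-H)$ is not tight.
\item[(b)] The rate of $\hat H_n$ is optimal in this sense on $(1/2,1)$ if $h\in\{2,3\}$, and on $(1/2,\,1-1/(2K_h+2)]$ for every $h$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that the set has positive measure. By Egorov's theorem, there are a set $A$ of positive measure and positive numbers $\eta_n\to0$ with
\[
\Ex_H\min\{1,n^{\gamma_h(H)}|\tilde H_n-H|\}\le\eta_n,\qquad H\in A.
\]
Let $H\in A$ be a regular density point of $A$. For large $n$ there is $H+\delta_n\in A$ with $\eta_n^{1/2}\le n^{\gamma_h(H)}\delta_n\le2\eta_n^{1/2}$. Since $\gamma_h$ is Lipschitz, $n^{\gamma_h(H+\delta_n)}\sim n^{\gamma_h(H)}$. By Markov's inequality, under both parameters the error of $\tilde H_n$ is less than $\delta_n/2$ with probability $1-O(\eta_n^{1/2})$. This contradicts Theorem \ref{th:tv}.

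Part (a) and the second half of (b) follow from \eqref{eq:gamma}. For $h\in\{2,3\}$, Theorem \ref{th:values}(a) gives $\beta_{\kappa_k}\le\beta_k+\beta_{K_h}$, so that $\gamma_h=\beta_{K_h}$.
\end{proof}

\begin{remark}
For $h\ge4$ we do not determine $K_h$ exactly. For these $h$ and $H>1-1/(2K_h+2)$, Theorem \ref{th:tv} is still sharp, but the best exponent for estimation is only located between $K_h(1-H)$ and $\gamma_h(H)\le((h+1)!)^2(1-H)$. In any case it tends to zero as $H\to1$. The lower bounds concern the frequency vector of a fixed order. They do not restrict procedures that use the times at which the patterns occur or that let $h$ grow with $n$.
\end{remark}

\section{Proofs}

\subsection{The expansion of the frequencies}

\begin{proof}[Proof of Proposition \ref{prop:expansion}]
We have $R_n^H=n^{-1/2}\sum_{i\le n}V_i^H$ with
\[
V_i^H:=\iota(\X_i)-\sum_{k\le m}c_k(H)\He_k(X_i).
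\]
Let $A_k(x)$ be the Taylor term of degree $k$ of $x\mapsto\Ex\,\iota(\X_1+x)$. By Gaussian integration by parts, the $k$-th chaos component of $\iota(\X_i)$ is the Wick polynomial ${:}A_k(\X_i){:}$. Since $A_k(\one)=c_k$, the homogeneous polynomial $A_k(x)-c_kx_1^k$ vanishes on the diagonal. It is therefore a combination of products of $k$ linear forms, one of which is a difference $x_{j+1}-x_j$. So for $k\le m$, the $k$-th component of $V_i^H$ is a combination of Wick products, each containing a difference of consecutive increments.

Let $H',H''$ be close to $H$. By \eqref{eq:coupling}, the components of order $\le m$ contribute $O(|l|^{H'+H''-3})$ to the covariance of $V_0^{H'}$ and $V_l^{H''}$. By (G2), the components of order $>L\ge m$ contribute at most
\[
C(1+|l|)^{-(m+1)(2-H'-H'')}
\]
times the product of their norms. Both bounds have a summable majorant that does not depend on $H',H''$. This proves (a). It also proves (c) by dominated convergence, because $H'\mapsto V_0^{H'}$ is continuous in $L^2$.

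For (b), by (a) and (G4) it suffices to treat one chaos component of a linear functional of $R_n$. Its variance converges. The order $k=1$ is Gaussian, and the orders $k>m$ are covered by (G3). For $2\le k\le m$, the squared norm of a contraction is bounded by finitely many terms
\[
n^{-2}\sum_{i_1,\dots,i_4\le n}g_1(i_1-i_2)\,g_2(i_2-i_3)\,g_3(i_3-i_4)\,g_4(i_4-i_1).
\]
Each $g_j$ is the absolute value of a nonempty product of covariances, so it tends to zero at infinity. Each of the four indices carries a difference of increments, so one of the two factors containing that index is summable. It follows that $g_1,g_3$ or $g_2,g_4$ are both summable. In the first case the term is $O(n^{-1}\sum_{|l|<n}g_2(l))=o(1)$, and the second case is symmetric. Now (G4) applies.
\end{proof}

\subsection{Pattern probabilities under a linear trend}\label{sec:trend}
For words $\omega$ whose letters $\alpha$ are positive numbers, define iterated integrals by
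\[
I_\emptyset:=1,\qquad I_{\alpha\omega}(t):=\int_0^t\varphi(\alpha y)\,I_\omega(y)\,dy .
\]
The following lemma is an instance of the independence criterion of \citet{DDMS}. We include the short proof.

\begin{lemma}\label{lem:words}
The functions $I_\omega$ are linearly independent. In particular, if the functions $G_\alpha$ lie in their real span and a finite sum $\sum_{\alpha>0}\varphi(\alpha t)G_\alpha(t)$ vanishes identically, then every $G_\alpha$ is zero.
\end{lemma}

\begin{proof}
Let $\mathbb K$ be the field generated over $\R(t)$ by the functions $e^{-\lambda t^2}$, $\lambda\in\R$. Suppose that $g\in\mathbb K$ and $g'=\sum_\alpha b_\alpha\varphi(\alpha t)$ with constants $b_\alpha$. We claim that all $b_\alpha$ vanish. Expanding denominators in geometric series embeds $\mathbb K$, as a differential field, in the formal series $\sum_\lambda Q_\lambda(t)e^{-\lambda t^2}$ with rational $Q_\lambda$ and exponents tending to infinity. Comparing coefficients gives a rational $Q$ with $Q'-\alpha^2tQ=b_\alpha\varphi(0)$. Such a $Q$ has no pole, and comparing degrees gives $Q=0$. This proves the claim.

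Now suppose that there is a nontrivial relation $\sum g_\omega I_\omega=0$ over $\mathbb K$. Choose one with the smallest maximal word length $k$, and then with the fewest words of that length. Clearly $k\ge1$, and we may assume that $g_{\alpha_0\omega_0}=1$ for a word $\alpha_0\omega_0$ of length $k$. Differentiation gives
\[
\sum_\omega\Big(g_\omega'+\sum_\alpha\varphi(\alpha t)g_{\alpha\omega}\Big)I_\omega=0 .
\]
This relation has fewer words of length $k$, so it is trivial. Hence the $g_\omega$ with $\omega$ of length $k$ are constant, and $g_{\omega_0}'=-\sum_\alpha g_{\alpha\omega_0}\varphi(\alpha t)$ contradicts the claim. The second assertion follows by integration.
\end{proof}

Call $e=\{i<j\}\subset\{0,\dots,h\}$ an edge, and put $\ell_e(x):=x_{i+1}+\dots+x_j$ and $s_e:=\sgn\ell_e$. A set of edges is a forest if the forms $\ell_e$ are linearly independent. The indicator of a pattern is a product of factors $(1\pm s_e)/2$ along a path. Hence $W_h(\Sigma)$ is spanned by the functions
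\[
M_E(t):=\Ex\prod_{e\in E}s_e(\X+t\one),\qquad E\text{ a forest}.
\]
Write $\X=\Sigma^{1/2}U$ with $U$ standard normal, and put $u:=\Sigma^{-1/2}\one$. Then $s_e(\X+t\one)=\sgn\langle n_e,U+tu\rangle$ for a unit vector $n_e$. For $F\subset E$ and $e\in E\setminus F$, let $n_{e|F}$ be the unit vector obtained by orthogonalizing $n_e$ against the $n_f$, $f\in F$. Put
\[
a_{e|F}:=\langle n_{e|F},u\rangle,\qquad
M_{E|F}(t):=\Ex\prod_{e\in E\setminus F}\sgn\langle n_{e|F},U+tu\rangle .
\]
The $a_{e|F}$ are analytic and algebraic functions of $\Sigma$, and $a_e:=a_{e|\emptyset}>0$. Differentiating one sign at a time, and conditioning on its argument being zero, gives
\begin{equation}\label{eq:dt}
M_{E|F}'(t)=2\sum_{e\in E\setminus F}a_{e|F}\,\varphi(a_{e|F}t)\,M_{E|F\cup e}(t).
\end{equation}
By iteration,
\begin{equation}\label{eq:T}
M_E=\sum_{F\subset E}M_{E|F}(0)\,T_F,\qquad
T_F:=2^{k}\sum_{(e_1,\dots,e_k)}a_1\cdots a_k\,I_{(|a_1|,\dots,|a_k|)} .
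\end{equation}
Here $k=|F|$, the last sum runs over the orderings of $F$, $a_j:=a_{e_j|\{e_1,\dots,e_{j-1}\}}$, and terms with some $a_j=0$ are omitted. Since $M_{E|E}=1$, the $T_F$ also span $W_h(\Sigma)$. Likewise, every $M_{E|F}$ lies in the span of the $I_\omega$.

\begin{proof}[Proof of Theorem \ref{th:rigid}]
Let $\rho_{ef}:=\langle n_e,n_f\rangle$. By the identity of \citet{Plackett}, the derivative of a normal probability with respect to a correlation equals its mixed second derivative with respect to the two corresponding means. Thus
\[
\frac{\partial M_E}{\partial\rho_{ef}}=\frac{4\,\varphi(a_et)\,\varphi(a_{f|e}t)}{(1-\rho_{ef}^2)^{1/2}}\,M_{E|\{e,f\}} .
\]
The projection of $u$ on the plane of $n_e$ and $n_f$ has the coordinates $(a_e,a_{f|e})$ in the basis $(n_e,n_{f|e})$ and $(a_f,a_{e|f})$ in the basis $(n_f,n_{e|f})$. Hence $a_e^2+a_{f|e}^2$ is symmetric in $e$ and $f$, and
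\[
\arccos\rho_{ef}=\arctan(a_{f|e}/a_e)+\arctan(a_{e|f}/a_f).
\]
Differentiating this identity and using the chain rule, we obtain
\begin{equation}\label{eq:dH}
\begin{split}
\dot M_E={}&2t\sum_{e\in E}\dot a_e\,\varphi(a_et)\,M_{E|e}\\
&-4\sum_{(e,f)}\frac{a_e\dot a_{f|e}-\dot a_ea_{f|e}}{a_e^2+a_{f|e}^2}\,\varphi(a_et)\,\varphi(a_{f|e}t)\,M_{E|\{e,f\}},
\end{split}
\end{equation}
where $(e,f)$ runs over the ordered pairs of distinct edges of $E$.

Discard the discrete set of parameters at which two of the analytic functions $0$, $a_e$, $\pm a_{f|e}$ agree without being identical. At every remaining $H$, the value of $a_e$ determines $\dot a_e$. Moreover, $a_{f|e}=0$ implies $\dot a_{f|e}=0$, and otherwise $|a_{f|e}|$ determines $\dot a_{f|e}/a_{f|e}$.

Write $w\cdot p=\sum_Ew_EM_E$, with coefficients that depend only on $w$, and suppose that this function is constant in $t$ at such an $H$. By \eqref{eq:dt} and Lemma \ref{lem:words},
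\[
\sum_{(E,e):\ a_e=\alpha}w_E\,M_{E|e}=0\qquad\text{for all }\alpha>0 .
\]
Differentiating in $t$ and applying the lemma again gives
\[
\sum_{(E,e,f):\ a_e=\alpha,\ |a_{f|e}|=\alpha'}w_E\,a_{f|e}\,M_{E|\{e,f\}}=0\qquad\text{for all }\alpha,\alpha'>0 .
\]
Multiply \eqref{eq:dH} by $w_E$, sum over $E$, and group the terms by $\alpha$ and by $(\alpha,\alpha')$. Each group is a multiple of one of the last two sums. Hence $w\cdot\dot p(H,t)=0$.
\end{proof}

\subsection{The growth of $K_h$}

\begin{lemma}\label{lem:wronski}
Let $\Sigma$ be positive definite and $D:=\dim W_h(\Sigma)$. Let $o_0<\dots<o_{D-1}$ be the orders of vanishing at zero of the nonzero elements of $W_h(\Sigma)$. Then $o_0=0$, $o_1=1$, $o_{D-1}\le D^2$, and $o_j\le3j-1$ for $1\le j\le D/2$.
\end{lemma}

\begin{proof}
The orders $0$ and $1$ come from $1$ and $2\Phi(a_et)-1$. List the $T_F$ by increasing $|F|$, and delete each one that is a combination of its predecessors. This leaves a basis $T_1,\dots,T_D$. Let $I_\omega^y$ and $T_F^y$ be defined with the lower limit of integration $y$ instead of $0$. By Lemma \ref{lem:words}, every linear relation among the $T_F$ also holds among the $T_F^y$. Formula \eqref{eq:T} remains true with base point $y$. Comparing the two versions shows that $T_F-T_F^y$ is a combination of the $T_{F'}^y$ with $F'\subsetneq F$. So $T_i-T_i^y$ is a combination of $T_1^y,\dots,T_{i-1}^y$. For $d\le D$, the Wronskians of $T_1,\dots,T_d$ and of $T_1^y,\dots,T_d^y$ are therefore equal.

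By induction and Leibniz' rule, the $k$-th derivative of $I_\omega^y$ at $y$ equals $e^{-\|\omega\|^2y^2/2}$ times a polynomial in $y$ of degree at most $k$. Here $\|\omega\|^2$ is the sum of the squared letters. It is the same for all words in $T_F$, being the squared length of the projection of $u$ on the span of the $n_e$, $e\in F$. Hence the Wronskian at $y$ is $e^{-\lambda y^2}$ times a polynomial of degree at most $d(d-1)/2$. The polynomial is nonzero, because the $T_i$ are analytic and linearly independent.

On the other hand, the Wronskian vanishes at zero to order at least $\sum_{i<d}(o_i-i)$. Thus
\[
\sum_{i<d}(o_i-i)\le d(d-1)/2 .
\]
The summands are nonnegative and nondecreasing. The choices $d=D$ and $d=2j$ give the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:values}(b)]
The upper bound follows from Lemma \ref{lem:wronski}, since $D\le(h+1)!$. For the lower bound we continue $\Sigma_H$ analytically to $H\in[0,1)$. The matrix $\Sigma_0$ is positive definite and belongs to the increments of independent $\mathcal N(0,1/2)$ variables. For $H=0$, comparisons on disjoint sets of time points are therefore independent.

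\emph{Step 1: $\dim W_{5\mu}(\Sigma_0)\ge\mu!$.} Label the time points $-\mu,\dots,4\mu$. For a permutation $\sigma$ of $\{1,\dots,\mu\}$, let $F_\sigma$ consist of the edges $e_x=\{-x,x\}$ and $f_x=\{x,3\mu+\sigma(x)\}$, $1\le x\le\mu$. They form $\mu$ disjoint paths. Since $\rho_{e_xf_x}=-1/2$,
\begin{align*}
a_{e_x}&=2x, & a_{f_x|e_x}&=2(3\mu+\sigma(x))/\sqrt3,\\
a_{f_x}&=3\mu+\sigma(x)-x>2\mu, & a_{e_x|f_x}&=(4x+a_{f_x})/\sqrt3 .
\end{align*}
Let $\omega_\sigma$ be the word of the ordering $e_1,f_1,\dots,e_\mu,f_\mu$. In any ordering of any $F_{\sigma'}$, the first edge of a path contributes an integer letter and the second an irrational one. If the resulting word is $\omega_\sigma$, the integer letters force $e_x$ into position $2x-1$. Then $f_x$ is in position $2x$, and $\sigma'=\sigma$. So $\omega_\sigma$ occurs in $T_{F_\sigma}$ with a nonzero coefficient and in no other $T_{F_{\sigma'}}$. By Lemma \ref{lem:words}, these $\mu!$ functions are linearly independent.

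\emph{Step 2: no gaps.} Let $L:=\mu!/2$, and let $O$ be the set of orders of vanishing in $W_{5\mu}(\Sigma_0)$. By Lemma \ref{lem:wronski}, for integers $1\le x\le L$,
\[
\#(O\cap[1,x])\ge\max\{1,\lfloor(x+1)/3\rfloor\}\ge x/4 .
\]
By the theorem of \citet{Mann}, if a set of nonnegative integers contains $0$ and at least $x/4$ elements of $[1,x]$ for every integer $x\ge1$, then every nonnegative integer is a sum of four of its elements. Applied to $O\cup\{L+1,L+2,\dots\}$, this shows that every integer in $[0,L]$ is a sum of four elements of $O$. Let $h=20\mu+3$. Using four disjoint blocks of time points, we see that $W_h(\Sigma_0)$ contains all products of four elements of $W_{5\mu}(\Sigma_0)$. Hence it contains functions of each order $0,\dots,L$, and $c_1(0),\dots,c_L(0)$ are linearly independent.

\emph{Step 3.} Let $w$ represent the function $s_{01}(s_{23}-s_{34})$ of the pattern. By independence, $w\cdot c_k(0)=0$ for all $k$. On the other hand,
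\[
w\cdot c_0(H)=\tfrac2\pi\big(\arcsin r_H(2)-\arcsin r_H(3)\big)
\]
has the derivative $\frac2\pi(\log\frac34-\log\frac89)\ne0$ at $H=0$. So $\dot c_0,c_1,\dots,c_L$ are linearly independent at $H=0$. By analyticity, one of their maximal minors does not vanish identically on $(1/2,1)$. Thus $K_h>L$.
\end{proof}

\subsection{Smoothness of the distribution of $\hat q_n$}
We treat the scale $n^{-1/2}$ and the larger scales in \eqref{eq:expansion} separately.

The overlap graph (see \citet{BorgaP}) has the vertex set $S_{h-1}$. Each $\pi\in S_h$ is an edge from the pattern of its first $h$ values to that of its last $h$ values. The graph is strongly connected. The successive patterns of a sequence form a walk. Conversely, every finite walk comes from a sequence of distinct numbers, because a new value can be put in any position relative to the preceding $h$. For $x\in\R^{S_h}$ let $\dv x\in\R^{S_{h-1}}$ be outflow minus inflow. Then $\dv N_n$ is the difference of the indicator vectors of the first and the last vertex of the walk. Put
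\[
\Lambda:=\Big\{z\in\Z^{S_h}:\dv z=0,\ \sum_\pi z_\pi=0\Big\}.
\]
The proof of the next lemma extracts Bernoulli variables from the counts, as is customary for local limit theorems (\citet{McDonald}).

\begin{lemma}\label{lem:lattice}
For every compact $I\subset(1/2,1)$,
\[
\lim_{\eta\to0}\ \limsup_{n\to\infty}\ \sup_{H\in I}\ \sup_{v\in\Lambda,\ |v|\le\eta\sqrt n}\tv(N_n+v,N_n)=0 .
\]
\end{lemma}

\begin{proof}
Let $z\in\Lambda$, and let $y$ be the vector of edge counts of a closed walk through all edges. For large $k$, the vectors $ky$ and $ky+z$ have positive entries, zero divergence and equal sums. By Euler's theorem they are the edge counts of two closed walks of equal length, which we start at the increasing pattern. Realize these walks by sequences, pass to increments, and attach $h-1$ ones at both ends. This adds only increasing patterns. We obtain $x^0,x^1\in\R^\ell$ which agree in their first and last $h-1$ coordinates and whose pattern counts differ by $z$. Their patterns do not change under perturbations from a small cube $\mathcal Q$ centered at the origin. By appending further ones, we can use the same $\ell$ and $\mathcal Q$ for all $z$ in a fixed basis of $\Lambda$.

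The spectral density of $(X_i)$ is bounded away from zero, uniformly in $H\in I$. So we may write $X_i=Y_i+\sigma\zeta_i$, where $\sigma>0$ is fixed and the $\zeta_i$ are independent standard normal variables, independent of the Gaussian sequence $Y$. Form $\lfloor n/\ell\rfloor$ consecutive blocks of length $\ell$ in $\{1,\dots,n\}$. Call a block good if the Euclidean norm of $Y$ on it is at most $b$. By Markov's inequality, at least half of the blocks are good with probability at least $1-2\ell/b^2$. Condition on such a $Y$ and fix a basis vector $z$.

The blocks are now independent. The distribution of $X$ on a good block dominates $\alpha$ times that of $x^B+V$, where $\alpha=\alpha(b)>0$, $B$ is a fair Bernoulli variable, and $V$ is independent and uniform on $\mathcal Q$. Realize this mixture by selecting each good block independently with probability $\alpha$, and let $\nu$ be the number of selected blocks. Condition on everything except their variables $B$. A window of $h$ increments that is not contained in a block meets it only in its first or last $h-1$ coordinates, which do not depend on $B$. Hence $N_n$ is a constant plus $z$ times a $\mathrm{Bin}(\nu,1/2)$ variable. A shift by $z$ changes this distribution by at most $(\nu+1)^{-1/2}$ in total variation.

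Averaging over everything but $Y$ gives the bound $C_bn^{-1/2}$ for each basis vector. The triangle inequality and a final average over $Y$ yield
\[
\tv(N_n+v,N_n)\le2\ell/b^2+C_b'\,|v|\,n^{-1/2}.
\]
Since $b$ is arbitrary, the lemma follows.
\end{proof}

For a vector $Z$ of polynomials in a standard Gaussian vector, let $\Gamma(Z):=(\langle\nabla Z_k,\nabla Z_l\rangle)_{k,l}$ be its Malliavin matrix. The next lemma adapts the method of \citet{NNP}. It requires no independence between $Z_n$ and $Y_n$, and no bound on the modulus of continuity of $\psi$ in its first argument.

\begin{lemma}\label{lem:poly}
Let $Z_n,Z_n',Y_n$ be vectors of fixed dimensions whose entries are polynomials of bounded degree in a standard Gaussian vector. Suppose that they are bounded in $L^2$, that $\|Z_n'-Z_n\|_2\to0$, and that $\liminf\|\det\Gamma(Z_n)\|_2>0$. Then
\[
\Ex\psi(Z_n',Y_n)-\Ex\psi(Z_n,Y_n)\to0,
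\]
uniformly over all continuous $\psi$ that are bounded by $1$ and $1$-Lipschitz in the second argument.
\end{lemma}

\begin{proof}
By mollification we may assume that $\psi$ is smooth with bounded derivatives. We drop the index $n$. For $s\in[0,1]$ and $\eta>0$, put $\Delta:=Z'-Z$, $Z^s:=Z+s\Delta$, $d_s:=\det\Gamma(Z^s)\ge0$, $\chi_s:=d_s/(d_s+\eta)$ and
\[
U_s:=\frac1{d_s+\eta}\sum_{i,j}\big(\adj\Gamma(Z^s)\big)_{ij}\,\Delta_j\,\nabla Z_i^s .
\]
Then $\langle\nabla Z_l^s,U_s\rangle=\chi_s\Delta_l$. Let $\nabla^*$ be the Gaussian adjoint of the gradient. Integration by parts gives
\[
\frac d{ds}\Ex\big[\chi_s\,\psi(Z^s,Y)\big]
=\Ex\big[\psi\,(\partial_s\chi_s+\nabla^*U_s)\big]-\sum_l\Ex\big[\partial_{y_l}\psi\,\langle\nabla Y_l,U_s\rangle\big].
\]
Expand $\nabla^*U_s$ by the rule $\nabla^*(f\nabla g)=f\,\nabla^*\nabla g-\langle\nabla f,\nabla g\rangle$. Every term on the right-hand side then contains a factor $\Delta_j$ or $\nabla\Delta_j$, and all denominators are powers of $d_s+\eta$. By H\"older's inequality and (G5), the derivative is at most $C_\eta\|\Delta\|_2$ in absolute value, and this tends to zero.

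It remains to remove $\chi_0$ and $\chi_1$. Since $\|d_1-d_0\|_2\to0$, both $\|d_0\|_2$ and $\|d_1\|_2$ are eventually bounded away from zero. By (G5), $\limsup_n\Ex(1-\chi_s)\to0$ as $\eta\to0$ for $s=0,1$.
\end{proof}

\begin{lemma}\label{lem:nondeg}
If $m\ge1$ and $m(2-2H)<1$, then $Z_n:=(Z_{1,n},\dots,Z_{m,n})$ satisfies $\liminf\|\det\Gamma(Z_n)\|_2>0$.
\end{lemma}

\begin{proof}
The entries of the matrix are
\[
\Gamma_{kl}=kl\,n^{(k+l)(1-H)-2}\sum_{i,j\le n}\He_{k-1}(X_i)\He_{l-1}(X_j)\,r_H(i-j).
\]
Let $G:=n^{-H}(X_1+\dots+X_n)$, a standard normal variable, and write $X_i=n^{H-1}b_iG+X_i^\perp$ with $X^\perp$ independent of $G$. By \eqref{eq:r}, $b_i$ is the mean over $[\frac{i-1}n,\frac in]$ of
\[
b(x):=H\big(x^{2H-1}+(1-x)^{2H-1}\big).
\]
As a polynomial in $G$, $\det\Gamma$ has degree at most $m(m-1)$. The coefficient of $G^{m(m-1)}$ is the deterministic number
\[
\det\Big(kl\,n^{-2H}\sum_{i,j\le n}b_i^{k-1}b_j^{l-1}r_H(i-j)\Big)_{k,l\le m},
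\]
and projection on $\He_{m(m-1)}(G)$ shows that it is a lower bound for $\|\det\Gamma\|_2$. It converges to
\[
(m!)^2\det\Big(H(2H-1)\int_0^1\!\!\int_0^1b(x)^{k-1}b(y)^{l-1}|x-y|^{2H-2}\,dx\,dy\Big)_{k,l\le m}.
\]
This limit is positive, since the kernel is strictly positive definite and the powers of the continuous nonconstant function $b$ are linearly independent.
\end{proof}

\subsection{The limit theorem and the total variation bound}
In this subsection $H$ is regular, $m:=\lfloor1/(2-2H)\rfloor$, $\beta_k:=\beta_k(H)$ and $\gamma:=\gamma_h(H)$. Thus $\beta_k=k(1-H)<1/2$ for $k\le m$, and $\beta_k=1/2$ for $k>m$.

\begin{proof}[Proof of Theorem \ref{th:upper}]
The function $\Psi(\vartheta,q):=w(\vartheta)\cdot(q-c_0(\vartheta))$ is analytic near $(H,c_0(H))$, where $\Psi=0$ and $\partial_\vartheta\Psi=-1$. In probability, $\hat q_n\to c_0(H)$ and the pilot tends to $H$. So, with probability tending to one, $\hat H_n$ is the unique root of \eqref{eq:estimator} in a fixed neighbourhood of $H$, and it is consistent. The mean value theorem in $\vartheta$ gives
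\[
\hat H_n-H=(1+o_{\Px}(1))\;w(H)\cdot(\hat q_n-c_0(H)).
\]
Insert \eqref{eq:expansion}, and recall that $w\cdot c_k=0$ for $1\le k<K_h$. If $H>H_h^*$, then $K_h\le m$ and the term $k=K_h$ dominates. By \eqref{eq:ode}, $w\cdot c_{K_h}=1/B_{0,K_h}$, and (G1) gives the limit.

If $H<H_h^*$, then $m<K_h$ and only $n^{-1/2}w\cdot R_n$ remains. Proposition \ref{prop:expansion}(b) gives a normal limit. By stationarity, $\dot c_0$ lies in the real span of $\Lambda$, so $w\cdot z\ne0$ for some $z\in\Lambda$. If the limit variance were zero, then $\tv(N_n+\lfloor\eta\sqrt n\rfloor z,N_n)\to1$ for every $\eta>0$. This contradicts Lemma \ref{lem:lattice}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:tv}]
Put $H_n:=H+\delta_n$. By (G2), $\|\hat q_n-c_0(H')\|_2=O(n^{H'-1})$ under $H'$, locally uniformly. Since $\dot c_0(H)\ne0$, the distance tends to one along every subsequence on which $|\delta_n|\log n$ is bounded away from zero. So we may assume that $\delta_n\log n\to0$.

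We use the coupling \eqref{eq:coupling} and write $\hat q_n'=N_n'/n$ for the frequencies under $H_n$. Then
\begin{equation}\label{eq:alt}
\hat q_n'=\sum_{k=0}^mn^{-\beta_k}\tilde Z_{k,n}\,c_k(H_n)+n^{-1/2}R_n^{H_n},\qquad
\tilde Z_{k,n}:=n^{\beta_k-1}\sum_{i=1}^n\He_k(X_i^{H_n}).
\end{equation}
By \eqref{eq:r}, $r_{H'}(l)/r_H(l)\to1$ uniformly in $|l|\le n$ and $|H'-H|\le|\delta_n|$. For jointly normal standard variables $U,V$ we have $\Ex\He_k(U)\He_k(V)=k!(\Ex UV)^k$. Therefore $\|\tilde Z_{k,n}-Z_{k,n}\|_2\to0$ for $k\le m$.

\emph{Step 1: separation.} Suppose that $n^\gamma|\delta_n|\to\infty$, and let $k$ attain the maximum that defines $\gamma$. Since $\gamma>0$, we have $k\le m$ and $k<\kappa_k$. By regularity there is a vector $w$ orthogonal to $c_1(H),\dots,c_{\kappa_k-1}(H)$ with $w\cdot\dot c_k(H)=1$. By \eqref{eq:expansion},
\[
w\cdot(\hat q_n-c_0(H))=O_{\Px}(n^{-\beta_{\kappa_k}}).
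\]
By \eqref{eq:alt}, $w\cdot(\hat q_n'-c_0(H))=Q_n+O_{\Px}(n^{-1/2})$ for a polynomial $Q_n$ of degree at most $m$. Its $k$-th chaos component is $n^{-\beta_k}\tilde Z_{k,n}\,w\cdot(c_k(H_n)-c_k(H))$. Hence $n^{\beta_{\kappa_k}}\|Q_n\|_2\ge c\,n^\gamma|\delta_n|\to\infty$. By (G5), $n^{\beta_{\kappa_k}}|Q_n|\to\infty$ in probability, so the distance tends to one.

\emph{Step 2: a common frame.} From now on suppose that $n^\gamma\delta_n\to0$. Put $u_k(\vartheta):=n^{-\beta_k}c_k(\vartheta)$ for $0\le k\le\max\{m,\max J\}$. By \eqref{eq:ode},
\[
\dot u_k=\sum_{j\in J,\ j\le\kappa_k}n^{\beta_j-\beta_k}B_{kj}\,u_j .
\]
The coefficients of this linear system are $O(n^\gamma)$ near $H$. Picard iteration over an interval of length $o(n^{-\gamma})$ gives
\[
u_k(H_n)=u_k(H)+\sum_{j\in J}\epsilon_{kj,n}\,u_j(H)
\]
with deterministic scalars $\epsilon_{kj,n}\to0$. Insert this into \eqref{eq:alt} and move the terms with $j>m$ into the remainder. We obtain
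\begin{equation}\label{eq:frame}
\hat q_n'=c_0(H)+\sum_{k=1}^mn^{-\beta_k}Z_{k,n}'\,c_k(H)+n^{-1/2}R_n' .
\end{equation}
Here the $Z_{k,n}'$ are polynomials of degree at most $m$ with $\|Z_{k,n}'-Z_{k,n}\|_2\to0$, and $\|R_n'-R_n\|_2\to0$ by Proposition \ref{prop:expansion}(c).

Let $Z_n$ and $Z_n'$ be the corresponding vectors in $\R^m$, and put $Y_n:=(R_n,\dv N_n)$ and $Y_n':=(R_n',\dv N_n')$. The divergences involve only the first and the last vertex of the walks. By stationarity, $\|Y_n'-Y_n\|_2\to0$, and Proposition \ref{prop:expansion}(a) also holds for $Y_n$.

\emph{Step 3: smoothing on the lattice.} Let $U_n$ be a random element of $\Lambda$, independent of everything else, whose coordinates in a fixed basis are independent and uniform on $\{0,\dots,\lceil\eta\sqrt n\rceil\}$. By Lemma \ref{lem:lattice}, applied under both parameters, it suffices to show that $\tv(N_n+U_n,N_n'+U_n)\to0$ for each $\eta>0$.

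Let $A\subset\Z^{S_h}$ and $g(x):=\Px(x+U_n\in A)$. Consider integer vectors $x,x'$ with coordinate sum $n$. If $\dv x=\dv x'$, then $x-x'\in\Lambda$ and $|g(x)-g(x')|\le C_\eta|x-x'|/\sqrt n$. Otherwise $|\dv x-\dv x'|\ge1$. By Lipschitz extension,
\[
g(x)=\tilde g(x/\sqrt n,\dv x)
\]
for a $C_\eta$-Lipschitz function $\tilde g:\R^{S_h}\times\R^{S_{h-1}}\to[0,1]$. Here $C_\eta\ge1$ depends neither on $A$ nor on $n$. Define
\[
\psi\big(z,(y_1,y_2)\big):=\tilde g\Big(\sqrt n\,c_0(H)+\sum_{k=1}^mn^{1/2-\beta_k}z_k\,c_k(H)+y_1,\ y_2\Big).
\]
By \eqref{eq:expansion} and \eqref{eq:frame}, $g(N_n)=\psi(Z_n,Y_n)$ and $g(N_n')=\psi(Z_n',Y_n')$.

\emph{Step 4: the large scales.} The function $\psi$ is continuous, bounded by $1$, and $C_\eta$-Lipschitz in its second argument. Let $Y_n^L$ be the projection of $Y_n$ on the chaoses of order at most $L$. It is a polynomial in finitely many of the $X_i$. We have
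\begin{align*}
|\Ex g(N_n')-\Ex g(N_n)|\le{}&C_\eta\big(\|Y_n'-Y_n\|_2+2\|Y_n-Y_n^L\|_2\big)\\
&+\big|\Ex\psi(Z_n',Y_n^L)-\Ex\psi(Z_n,Y_n^L)\big| .
\end{align*}
For fixed $L$, the last term tends to zero uniformly in $A$, by Lemmas \ref{lem:poly} and \ref{lem:nondeg}. Letting first $n$ and then $L$ tend to infinity completes the proof.
\end{proof}

\section{Appendix}\noindent
We prove Theorem \ref{th:values}(a) for $h=3$. Since $K_3$ is even and all $\kappa_k$ are at most $\max J$, it suffices to show that $\max J\le13$ and $K_3\ge12$.

Let $\mathcal C$ be the convex cone of positive definite $3\times3$ Toeplitz matrices. The variances of $X_1$, $X_1+X_2$ and $X_1+X_2+X_3$ are linear coordinates on $\mathcal C$. In these coordinates $\lambda\Sigma_H=\lambda(1,4^H,9^H)$. Since $\log9/\log4$ is irrational, no nonzero polynomial vanishes at all of these points. The zeros of a nonzero analytic algebraic function are zeros of the constant term of its minimal equation, which is a nonzero polynomial. We conclude:
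\begin{itemize}
\item[($*$)] An analytic algebraic function on $\mathcal C$ that vanishes at all $\lambda\Sigma_H$, with $\lambda>0$ and $H\in(1/2,1)$, is identically zero.
\end{itemize}
The gain is that $\mathcal C$ allows us to add $s\one\one^\top$ to $\Sigma$. This adds an independent $\mathcal N(0,s)$ variable to the slope $t$, so the heat equation gives
\begin{equation}\label{eq:heat}
\partial_sc_k=\tfrac12(k+1)(k+2)\,c_{k+2}.
\end{equation}
Note also that $c_k(\lambda\Sigma)=\lambda^{-k/2}c_k(\Sigma)$.

\emph{Step 1: $\max J\le13$.} For $\Sigma\in\mathcal C$, the $c_k$ are invariant under reversal of the order of the increments. This involution fixes $8$ of the $24$ patterns, so its invariant space has dimension $16$. Neither $\mathcal S$ nor its composition with the involution fixes a pattern. Hence $\mathcal S$ splits this space into an even and an odd part of dimension $8$ each. Identify functions of the pattern with vectors. For $k\ge1$, the vector $c_k$ is orthogonal to the odd function $s_{01}-2s_{12}+s_{23}$ and to the linearly independent even functions
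\[
1,\qquad (s_{01}-s_{12})s_{02}+(s_{23}-s_{12})s_{13}.
\]
So $c_1,c_3,\dots$ lie in a fixed space of dimension $7$, and $c_2,c_4,\dots$ in one of dimension $6$.

For an analytic curve in a space of dimension $d$, the derivatives of order less than $d$ span the linear hull of the curve, except at isolated points. Apply this to $c_1$ and $c_2$ along $\Sigma+s\one\one^\top$. By \eqref{eq:heat}, the vectors $c_1,\dots,c_{13}$ span all $c_k$, $k\ge1$, on a dense subset of $\mathcal C$. The maximal rank of $(c_0,\dots,c_L)$ on $\mathcal C$ is therefore the same for all $L\ge13$.

The rank of $(c_0,\dots,c_{13})$ equals that of the matrix of Taylor coefficients of order at most $13$ of the functions $T_F$ in \eqref{eq:T}. These coefficients are polynomials in the $a_{e|F}$. By ($*$), the maximal rank is attained at some $\Sigma_H$. Hence $\V_L=\V_{13}$ for all $L\ge13$.

\emph{Step 2: reduction of $K_3\ge12$ to a determinant.} Scale $\Sigma$ so that its first row is $(s,s-1,s-b)$, and put $v_2:=4s-2$ and $v_3:=9s-4-2b$. Let $\theta=(\theta_1,\dots,\theta_6)$ consist of the angles $\arccos\rho_{ef}$ for the pairs of edges $(01,12)$, $(01,23)$, $(02,13)$, $(12,03)$, $(01,03)$, $(01,13)$. Their cosines are
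\[
\frac{s-1}s,\quad\frac{s-b}s,\quad\frac{v_2-b}{v_2},\quad\frac{3s-2}{\sqrt{sv_3}},\quad\frac{3s-1-b}{\sqrt{sv_3}},\quad\frac{2s-1-b}{\sqrt{sv_2}} .
\]
Since $\Ex s_es_f=1-\frac2\pi\arccos\rho_{ef}$, the vector $\theta$ is a fixed linear image of $c_0$. This linear map annihilates the $c_k$ with odd $k$, and by \eqref{eq:heat} it sends $c_{2j}$ to a multiple of $\partial_s^j\theta$. So $K_3<12$ would imply that
\[
\det(\dot\theta,\partial_s\theta,\dots,\partial_s^5\theta)=\dot b\,\mathcal D,\qquad
\mathcal D:=\det(\partial_b\theta,\partial_s\theta,\dots,\partial_s^5\theta),
\]
vanishes for all $H$. Both $b$ and $\mathcal D$ define scale-invariant analytic algebraic functions on $\mathcal C$. By ($*$), $b$ is not constant in $H$, and it remains to show that $\mathcal D$ is not identically zero on $\mathcal C$.

\emph{Step 3: the determinant.} On the line $b=1$, $s>2/3$, we have $\theta_2=\theta_1$ and $\theta_5=\theta_4$. On this line,
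\[
G_1:=\partial_b(\theta_2-\theta_1)=(2s-1)^{-1/2},\qquad G_2:=\partial_b(\theta_5-\theta_4)=(6s-4)^{-1/2},
\]
and, with primes denoting derivatives in $s$,
\[
\theta_1'=-\frac{G_1}s,\quad
\theta_3'=-\frac2{(2s-1)\sqrt{8s-5}},\quad
\theta_4'=-\frac{G_2}s,\quad
\theta_6'=\frac{(1-3s)\,G_2}{s(2s-1)} .
\]
Subtracting rows gives $\mathcal D=\pm(b-1)\mathcal D_0(s)+O((b-1)^2)$, where $\mathcal D_0$ is the determinant with the rows
\[
(G_i,G_i',\dots,G_i^{(5)}),\quad i=1,2,\qquad(0,\theta_j',\dots,\theta_j^{(5)}),\quad j=1,3,4,6 .
\]
Continue these functions analytically through the upper half-plane towards $s=1/2$, and put $z:=s-1/2$. Up to holomorphic factors that do not vanish at $z=0$, we have $G_1=z^{-1/2}$, $G_2=z^0$ and $\theta_1'=z^{-1/2}$. The functions $\theta_3',\theta_4',\theta_6'$ are meromorphic at $z=0$, with at most simple poles. They are linearly independent, because only $\theta_3'$ branches at $s=5/8$ and $\theta_6'/\theta_4'$ is not constant. After a constant linear change they have distinct orders. The last four rows then belong to functions with leading powers $z^{f-1}$ for four distinct exponents $f\ge0$.

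Multiply the columns by $1,z,\dots,z^5$. Divide the first two rows by $z^e$, where $e=-1/2$ and $e=0$, and the other rows by $z^f$. As $z\to0$, the matrix converges. Let $(\lambda_0,\dots,\lambda_5)$ lie in the kernel of the limit, and put
\[
Q(x):=\sum_{k=1}^5\lambda_k\prod_{i=1}^{k-1}(x-i).
\]
Then $Q(f)=0$ for the four exponents $f$, and $\lambda_0+eQ(e)=0$ for $e=0$ and $e=-1/2$. So $\lambda_0=0$, and $Q$ has five distinct zeros but degree at most four. Hence all $\lambda_k$ vanish. The limit matrix is invertible, so $\mathcal D_0\not\equiv0$ and $K_3=12$. \qed

\end{document}
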